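# The Price of Optimism in Distributionally Robust Optimization Is a Rate–Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex distributionally robust optimization (DRO) models, including dual DRO with its maxiance regularization, put extra weight on the largest losses. Optimistic models discount these losses, but they are not convex. We determine what this costs. For every optimistic model on $n$ scenarios, three quantities agree up to polynomial factors and a small change in accuracy: the number of adaptively chosen convex programs needed to minimize it, the number of fixed reweightings of the sample needed, and $2^M$, where $M$ is the least number of integer variables in any mixed-integer convex formulation. For law-invariant models their common exponential rate is a rate–distortion function, and mixed-integer linear programs of size $O(n)$ attain it. We also find the leading-order cost of rank-dependent models that are neither convex nor concave, including those with inverse S-shaped weighting. All lower bounds are unconditional.

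## 1 Introduction

Data-driven optimization approximates the problem $\min_{x\in\mathcal X}c(x)+\mathbb E[l(x,\xi)]$ from observations $\xi_1,\dots,\xi_n$. Many methods do so by solving

$$\min_{x\in\mathcal X}\ c(x)+\rho\big(l(x,\xi_1),\dots,l(x,\xi_n)\big),\tag{1}$$

where the *model* $\rho$ aggregates the observed losses. Sample average approximation (SAA) uses their mean, and $\phi$-divergence DRO asymptotically adds a variance penalty. Jin, Laeven and Lam introduced *dual* DRO, which instead adds the maxiance $\overline{\mathrm m}_2(X)=\frac12\mathbb E|X^{(1)}-X^{(2)}|$, where $X^{(1)},X^{(2)}$ are independent copies of $X$. Their aim was a model that is both tractable and robust against outliers.

Dual DRO reacts less to outliers than variance regularization does. After normalization, however, it is a distortion risk measure with a concave distortion, so it never falls below the sample mean. To discount large losses one can reverse the optimization and take the best case over an ambiguity set. Trimmed means and optimistic $\phi$-divergence models arise in this way. So does the mean *minus* a multiple of the maxiance, which results from maximizing over the outcome shifts of dual DRO under a quadratic penalty. All these *optimistic* models are concave in the losses.

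How much nonconvexity must one accept in return? We show that the answer, per scenario and at accuracy $\varepsilon$, is

$$R(\varepsilon)=\sup_X\ \inf_W\ \big\{I(X;W):\ \rho(\mathbb E[X\mid W])\le\rho(X)+\varepsilon\big\}.\tag{2}$$

Here $X$ ranges over losses in $[0,1]$, $W$ ranges over random variables jointly distributed with $X$, and $I$ is mutual information. Solving (1) takes $e^{nR(\varepsilon)+o(n)}$ convex programs. Formulating it takes $nR(\varepsilon)/\log2+o(n)$ integer variables.

For example, suppose that the largest 5% of the losses are set to zero before averaging, and that an error of $0.01$ is acceptable. The usual formulation has $n$ binary variables. Formula (2) shows that about $0.17n$ suffice, with a linear number of constraints. It also shows that this cannot be improved, even with unbounded integer variables and arbitrarily many convex constraints.

The paper contains three groups of results.

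- We characterize, for every Lipschitz model, the number of convex programs needed to solve (1). For optimistic models, adaptivity and randomization save only a polynomial factor over a fixed list of reweighted SAA problems. General integer variables save only a logarithmic number of binary variables (Theorems 1 and 2).
- We prove formula (2), attain it with formulations of linear size, and evaluate it for trimming, maxiance and variance (Theorem 3 and Proposition 1).
- We find the leading-order cost of distortions with both concave and convex parts. We also bound from below the cost of every symmetric monotone model with sub-Gaussian deviations (Theorem 4 and Proposition 2).

The closest work on optimistic DRO is by Jiang and Xie [2024], who prove NP-hardness and study which models have a mixed-integer convex formulation. Jin et al. [2025] give algorithms for convex and inverse S-shaped distortions. Van Parys and Zwart [2025] prove that minimizing the mean over a Kullback–Leibler ball is statistically optimal for non-negative heavy-tailed data. Bartl and Mendelson [2022] raise the general tradeoff between statistical optimality and computation.

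Several of our tools come from elsewhere. Brieden et al. [2001] study norm maximization with oracles, using polytope approximation for upper bounds and a hidden random vertex for lower bounds. We use both ideas, together with the zonoid regions of Koshevoy and Mosler [1997]. Clarkson [1993] treats polytope approximation as a covering problem. Basu and Oertel [2017] connect Helly numbers, centerpoints and cutting planes.

Lubin et al. [2022] introduce the least number of integer variables as a measure of complexity. They bound it by a parity argument on pairs of points, which Beach et al. [2022] apply to quadratic functions. We replace pairs by centerpoints, and this is what gives the exact rate. Our block codes follow Shannon [1959], and logarithmic encodings of disjunctions are studied by Vielma and Nemhauser [2011]. To our knowledge, the equivalence in Theorem 2 and the rates in Theorems 3 and 4 are new.

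Section 2 defines the models and their costs. Section 3 relates the costs to each other, Section 4 computes them, and Section 5 treats models that are not optimistic. Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Optimistic and Rank-Dependent Models

A model is a function $\rho:[0,1]^n\to\mathbb R$. It is *optimistic* if

$$\rho(z)=\min_{(q,b)\in\mathcal U}\ q^Tz+b,\tag{3}$$

where $\mathcal U$ is compact and $\|q\|_1\le1$ on $\mathcal U$. This covers the best case over any closed set of probability vectors, with or without a continuous penalty. Signed weights are allowed, so the negatives of the maxiance and of the variance are also optimistic.

A distortion is a non-decreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Writing $z_{[1]}\ge\dots\ge z_{[n]}$ for the sorted losses, its rank-dependent model is

$$\rho_{h,n}(z)=\sum_{i=1}^n w_iz_{[i]},\qquad w_i=h\big(\tfrac in\big)-h\big(\tfrac{i-1}n\big).$$

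This model is convex when $h$ is concave, as in dual DRO. It is optimistic when $h$ is convex.

### 2.2 Three Measures of Cost

An *instance* is a non-empty compact convex set $K\subset[0,1]^n\times\mathbb R$, on which we minimize $F(z,t)=\rho(z)+t$. Problem (1), with compact convex $\mathcal X$ and continuous convex $c$, has this form when the losses are affine. If $\rho$ is non-decreasing, epigraph variables give the same form for continuous convex losses. Conversely, every instance is a problem (1) with linear losses.

Fix $\varepsilon\ge0$.

**Convex programs.** A solver takes any convex $f:\mathbb R^{n+1}\to\mathbb R$ and returns a minimizer of $f$ over $K$. An algorithm sees $K$ only through the solver. It may be adaptive and randomized, and its other computations are free. Let $Q(\rho,\varepsilon)$ be the least number of calls with which it can output an $\varepsilon$-optimal point of $K$ with probability at least $1/2$, for every instance and every solver.

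**Integer variables.** Let $M(\rho,\varepsilon)$ be the least $k$ for which some convex set $C$ satisfies

$$\rho(z)\le\min\{s:(z,s,y)\in C,\ y\in\mathbb Z^k\}\le\rho(z)+\varepsilon,\qquad z\in[0,1]^n.\tag{4}$$

Projections of convex sets are convex, so this allows any number of continuous auxiliary variables.

**Convex pieces.** Let $N(\rho,\varepsilon)$ be the least number of convex functions $f_j:\mathbb R^n\to\mathbb R$ with $\rho\le\min_jf_j\le\rho+\varepsilon$ on $[0,1]^n$.

One can minimize each piece separately, or select a piece by a binary label and big-$M$ constraints. Hence

$$Q\le N,\qquad M\le\lceil\log_2N\rceil.\tag{5}$$

All three costs are unchanged if $(\rho,\varepsilon)$ is replaced by $(a+\delta\rho,\delta\varepsilon)$, with $a$ affine and $\delta>0$. For $Q$, this follows from the substitution $(z,t)\mapsto(z,(t+a(z))/\delta)$.

**Further Notation.** Logarithms are natural, $H$ is entropy, and $H(p)$ is the entropy of a Bernoulli($p$) variable. Lipschitz constants refer to the supremum norm. We write $\hat\mu_z$ for the empirical law of the coordinates of $z$, and $d_W$ for the 1-Wasserstein distance.

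## 3 Equivalence of Convex Programs, Integer Variables and Reweightings

The costs are linked through the failure of Jensen's inequality. For a random vector $V\in[0,1]^n$ with finitely supported law $\pi$, put

$$\Delta_\rho(\pi)=\rho(\mathbb E_\pi V)-\mathbb E_\pi\rho(V).$$

Let $D(\rho,\varepsilon)$ be the least positive integer $T$ such that every finitely supported law $P$ admits a law $\pi\le TP$ with $\Delta_\rho(\pi)\le\varepsilon$. Convex models have $D=1$.

For a positive integer $J$, write $\Gamma=3n(J+1)^2\log(J+1)$.

**Theorem 1.** *Every model satisfies*

$$D(\rho,\varepsilon)\le2\big(Q(\rho,\varepsilon)+1\big),\qquad D(\rho,\varepsilon)\le(n+2)\,2^{M(\rho,\varepsilon)}.\tag{6}$$

*If $\rho$ is 1-Lipschitz, then also $Q(\rho,\varepsilon+5/J)\le\Gamma D(\rho,\varepsilon)$.*

Thus $D$ determines the number of convex programs needed, with no assumption of symmetry or concavity. For optimistic models it determines the other two costs as well.

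**Theorem 2.** *Let $\rho$ be optimistic and $\varepsilon\le1$. There is a list of at most $\Gamma D(\rho,\varepsilon)$ pairs $(q_j,b_j)\in\mathcal U$ such that*

$$\min_j\,(q_j^Tz+b_j)\le\rho(z)+\varepsilon+2/J,\qquad z\in[0,1]^n.$$

*Consequently,*

$$\frac{N(\rho,\varepsilon+2/J)}{2\Gamma}-1\le Q(\rho,\varepsilon)\le N(\rho,\varepsilon),$$

$$\log_2\frac{N(\rho,\varepsilon+2/J)}{(n+2)\Gamma}\le M(\rho,\varepsilon)\le\lceil\log_2N(\rho,\varepsilon)\rceil.$$

The list depends only on the model and the accuracy. Solving one reweighted SAA problem per entry and keeping the best solution is therefore optimal, up to a factor of order $\Gamma$ and an additional error of $2/J$.

## 4 The Rate–Distortion Formula

Let $\rho$ now be a $d_W$-continuous functional on the laws on $[0,1]$, and write $\rho(X)$ for its value at the law of $X$. Suppose that $\rho_n(z)=\rho(\hat\mu_z)$ is optimistic for every $n$. Examples are continuous convex distortions and best cases over $\phi$-divergence balls with superlinear $\phi$.

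The function $R$ in (2) is non-increasing. It is finite for $\varepsilon>0$, since $W$ may be a fine rounding of $X$. It therefore has at most countably many discontinuities.

**Theorem 3.** *At every continuity point $\varepsilon>0$ of $R$,*

$$\lim_{n\to\infty}\frac{\log Q(\rho_n,\varepsilon)}n=\lim_{n\to\infty}\frac{\log N(\rho_n,\varepsilon)}n=\lim_{n\to\infty}\frac{M(\rho_n,\varepsilon)\log2}n=R(\varepsilon).$$

*Moreover, for every $r>R(\varepsilon)$ and all large $n$, there is a formulation (4) with $nr/\log2+O(1)$ binary variables, $O(n)$ continuous variables and $O(n)$ linear constraints. The implied constants depend on $\rho$, $\varepsilon$ and $r$.*

Formula (2) has a direct interpretation. To benefit from optimism, a method must guess which scenarios have large losses at the optimum. The variable $W$ is the guess for one scenario. The probability that a random guess is this informative in all $n$ scenarios is about $e^{-nI(X;W)}$.

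### 4.1 Trimming, Maxiance and Variance

**Proposition 1.** *In both of the following cases, $R$ is continuous on $(0,\infty)$.*

1. *Let $\rho(X)=\int_0^{1-\gamma}F_X^{-1}(u)\,\mathrm du$, with $0<\gamma<1$. For $\varepsilon\le\gamma(1-\gamma)$,*
$$R(\varepsilon)=H(\gamma)-\gamma H\Big(\frac\varepsilon\gamma\Big)-(1-\gamma)H\Big(\frac\varepsilon{1-\gamma}\Big),\tag{7}$$
*and $R(\varepsilon)=0$ for larger $\varepsilon$.*
2. *Let $\rho=-\overline{\mathrm m}_2$ or $\rho=-\mathrm{Var}$. Then $R(\varepsilon)\ge\frac12\log\frac1{2\pi e\varepsilon}$, and the difference tends to zero as $\varepsilon\to0$.*

By the invariance noted in Section 2.2, part 2 gives the cost of the model $\mathbb E[X]-\delta\,\overline{\mathrm m}_2(X)$ at accuracy $\delta\varepsilon$. This holds for any $\delta>0$, including the statistical scale $\delta\asymp n^{-1/2}$. With a plus sign the model needs no integer variables. With a minus sign and $\varepsilon=10^{-4}$, it needs more than $4.5$ per scenario for large $n$. At high accuracy, maxiance and variance have the same cost, including the constant term.

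## 5 Rank-Dependent and Sub-Gaussian Models

Inverse S-shaped distortions give models that are neither convex nor optimistic. To leading order, only the strictly convex part of the distortion contributes to their cost.

**Theorem 4.** *Let $h$ be a continuous distortion. Suppose that $[0,1]$ splits into finitely many intervals, on each of which either $h$ is concave, or $h''$ is continuous and positive in the interior. Let $\kappa$ be the total length of the latter intervals, and let $L=\min\{n,\varepsilon^{-1/2}\}$, with $L=n$ if $\varepsilon=0$. As $L\to\infty$, each of*

$$\log Q(\rho_{h,n},\varepsilon),\qquad\log N(\rho_{h,n},\varepsilon),\qquad M(\rho_{h,n},\varepsilon)\log2$$

*equals $(\kappa+o(1))\,n\log L$.*

For example, the weighting function $h(p)=\exp(-(-\log p)^a)$ of Prelec [1998], with $0<a<1$, has its inflection point at $1/e$. The least number of integer variables in an exact formulation is therefore $(1-1/e+o(1))\,n\log_2n$.

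Our last result starts from a statistical guarantee instead of a particular form of the model.

**Proposition 2.** *Let $\rho$ be symmetric and non-decreasing, and let $0<t\le1/8$. Suppose that for every law on $[0,1]$, with mean $m$ and standard deviation $\sigma$, an i.i.d. sample satisfies*

$$\mathbb P\big(|\rho(X_1,\dots,X_n)-m|>t\sigma\big)\le\alpha.$$

*If an integer $1\le k\le nt^2$ satisfies $\alpha<\big(k/(5000nt^2)\big)^k$, then*

$$D\Big(\rho,\frac k{20n}\Big)>(8t)^{-k}.$$

The hard loss vectors in the proof have mean $k/n$, so the accuracy demanded is a fixed fraction of their mean.

A sub-Gaussian guarantee means $t=C\sqrt{\lambda/n}$ and $\alpha=e^{-\lambda}$. One may then take $k=\lfloor c\lambda\rfloor$, with $c>0$ depending only on $C$. When $\lambda$ and $n/\lambda$ are large, (6) forces at least a constant multiple of $\lambda\log(n/\lambda)$ integer variables.

This order is attained. Trimming $k\asymp\lambda$ observations on each side is sub-Gaussian [Oliveira et al., 2025]. The resulting model is a minimum of $\binom nk$ convex functions: delete any $k$ losses and average the largest $n-2k$ of the rest.

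## 6 Conclusion

The cost of a law-invariant optimistic model is the information needed to describe its optimal reweighting to the required accuracy. The same rate governs adaptive algorithms and mixed-integer formulations, and linear formulations of size $O(n)$ attain it.

Three limitations remain. The lower bounds on $Q$ concern worst-case instances whose dimension grows with $n$, so structured instances may be much easier. The constants in our formulations are large. Finally, for models that are not optimistic we have the characterization in Theorem 1 and the leading term in Theorem 4, but no formula as explicit as (2).

## Appendix

### EC.1 Proofs

We use the following known results.

**(A)** If every $2^k(d+1)$ or fewer members of a finite family of convex sets share a point of $\mathbb R^d\times\mathbb Z^k$, then all members do [Hoffman, 1979; Averkov and Weismantel, 2012].

**(B)** A vector $u$ of length $n$ over an alphabet of size $s$ has between $(n+1)^{-s}e^{nH(\hat\mu_u)}$ and $e^{nH(\hat\mu_u)}$ rearrangements. An integer-valued variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. If $X$ is uniform on $[0,1]$, then $I(X;Y)\ge-\frac12\log(2\pi e\,\mathbb E(X-Y)^2)$ [Cover and Thomas, 2006].

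**(C)** If a function of a uniform permutation of $n$ elements changes by at most $c$ under each transposition, then it exceeds its mean by $\zeta$ with probability at most $2e^{-\zeta^2/(16nc^2)}$ [Maurey, 1979].

**(D)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoeffding, 1963].

**(E)** With probability at least $1/2$, the empirical survival function of an i.i.d. sample is everywhere at most twice the true one [Daniels, 1945].

Throughout, $\eta=1/J$ and $\mathcal A=\{0,\eta,\dots,1\}$.

**Proof of Theorem 1.** *Lower bound on $Q$.* Put $T=2(Q+1)$ and suppose that $D>T$. Then some $P$ has $\Delta_\rho(\pi)>\varepsilon$ for all $\pi\le TP$. Define

$$p_v=(v,-\rho(v)),\qquad K_0=\{\mathbb E_\pi p_V:\pi\le TP\},\qquad K_v=\mathrm{conv}(K_0\cup\{p_v\}).$$

We have $F>\varepsilon$ on the polytope $K_0$, while $F(p_v)=0$. So no point of $K_0$ is $\varepsilon$-optimal for $K_v$.

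An open halfspace disjoint from $K_0$ contains $p_V$ with $P$-probability less than $1/T$. Otherwise, conditioning on this event would give a point of $K_0$ in the halfspace.

Fix a solver for $K_0$. Let the solver for $K_v$ give the same answer whenever that answer is also a minimizer over $K_v$. Fix the algorithm's random choices and run it on $K_0$.

If the call $f$ is answered by $p$, then some $\theta\in\partial f(p)$ satisfies $\theta^T(p'-p)\ge0$ for all $p'\in K_0$. The answer remains valid for $K_V$ unless $\theta^T(p_V-p)<0$, which has probability less than $1/T$.

If the output lies outside $K_0$, choose an open halfspace that contains it and misses $K_0$. The output belongs to $K_V$ only if $p_V$ lies in that halfspace.

The success probability on $K_V$ is therefore less than $(Q+1)/T=1/2$. Averaging over the algorithm's random choices contradicts the definition of $Q$.

*Lower bound on $M$.* Take a formulation (4) with $k$ integer variables, put $T=2^k(n+2)$, and fix $P$. For each $v$ in its support choose $p_v=(v,s_v,y_v)\in C$, with $y_v\in\mathbb Z^k$ and $s_v\le\rho(v)+\varepsilon$.

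Consider the sets $\mathrm{conv}\{p_v:v\in S\}$, where $S$ is a subset of the support with $P(S)>1-1/T$. Any $T$ of them share some $p_v$. By (A), all of them share a point $p=(z,s,y)$ with $y\in\mathbb Z^k$. This point lies in $C$, so $s\ge\rho(z)$.

For every $\theta$, the event $\theta^Tp_V\ge\theta^Tp$ has probability at least $1/T$. Otherwise its complement would give a member of the family that excludes $p$. Conditioning on this event gives $\pi\le TP$ with $\theta^T\mathbb E_\pi p_V\ge\theta^Tp$.

By the separation theorem, $p=\mathbb E_\pi p_V$ for some $\pi\le TP$. For this law,

$$\rho(\mathbb E_\pi V)\le s\le\mathbb E_\pi\rho(V)+\varepsilon.$$

Hence $D\le T$.

*Upper bound on $Q$.* First minimize $t$ over $K$, obtaining $p_0$. The optimal value $F^*$ lies in $[F(p_0)-1,F(p_0)]$. For each level $a\in F(p_0)-\mathcal A$, start with the candidates $p_v=(v,a-\rho(v))$, $v\in\mathcal A^n$. Repeat the following steps while candidates remain.

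1. Let $P$ be uniform on the remaining $v$. Choose $\pi\le DP$ with $\Delta_\rho(\pi)\le\varepsilon$, and put $p=\mathbb E_\pi p_V$. Then $F(p)\le a+\varepsilon$.
2. Minimize over $K$ the Euclidean distance to the box $p+[-2\eta,2\eta]^{n+1}$. If the answer lies in the box, record it and leave this level. Its value is at most $a+\varepsilon+4\eta$.
3. Otherwise the answer and its projection onto the box give $\theta$, with $\|\theta\|_1=1$, such that $\theta^T(p'-p)<-2\eta$ for all $p'\in K$. Delete every candidate with $\theta^T(p_v-p)\ge-\eta$.

Under $\pi$, the variable $\theta^T(p_V-p)$ has mean zero and is at most one. Step 3 therefore deletes $\pi$-mass at least $\eta/(1+\eta)=1/(J+1)$. This is at least a fraction $1/((J+1)D)$ of the remaining candidates. Each level takes at most $1+(J+1)Dn\log(J+1)$ calls, so the total is at most $\Gamma D$.

Some level has $|a-F^*|\le\eta/2$. At that level, rounding an optimal loss vector gives a candidate within $\eta$ of $K$. This candidate is never deleted, so a point is recorded. The best recorded point is thus $(\varepsilon+5\eta)$-optimal. □

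**Proof of Theorem 2.** Say that an affine function $a$ from (3) *covers* $v$ if $a(v)\le\rho(v)+\varepsilon+\eta$. Let $P$ be uniform on the points of $\mathcal A^n$ not yet covered. Choose $\pi\le DP$ with $\Delta_\rho(\pi)\le\varepsilon$, and let $a$ attain the minimum in (3) at $\mathbb E_\pi V$. Then

$$a-\rho\ge0,\qquad\mathbb E_\pi[a(V)-\rho(V)]\le\varepsilon.$$

By Markov's inequality, $a$ covers $\pi$-mass at least $\eta/(\varepsilon+\eta)\ge1/(J+1)$. It therefore covers at least a fraction $1/((J+1)D)$ of the uncovered points. After at most $1+(J+1)Dn\log(J+1)\le\Gamma D$ rounds, all of $\mathcal A^n$ is covered.

Each $a-\rho$ is 2-Lipschitz, and every $z$ is within $\eta/2$ of $\mathcal A^n$. This proves the first claim. The others follow from (5) and (6). □

**Proof of Theorem 3.** The laws on $[0,1]$ form a compact space, so $\rho$ has a non-decreasing modulus of continuity $\omega$. We show that

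$$\liminf_n\tfrac1n\log D(\rho_n,\varepsilon)\ge R(\varepsilon'')\qquad\text{for all }\varepsilon''>\varepsilon,\tag{EC.1}$$

$$\limsup_n\tfrac1n\log N(\rho_n,\varepsilon)\le R(\varepsilon')\qquad\text{for all }0<\varepsilon'<\varepsilon.\tag{EC.2}$$

With (5) and (6), these give the three limits. The proof of (EC.2) also constructs the formulation.

*Step 1: the lower bound.* Fix $X$, and choose $J$ with $\varepsilon+2\omega(\eta)\le\varepsilon''$. For large $n$ there is $u\in\mathcal A^n$ such that $\hat\mu_u$ is within $\eta$ of the law of $X$ in $d_W$. Let $P$ be uniform on the rearrangements of $u$. Choose $\pi\le DP$ with $\Delta_{\rho_n}(\pi)\le\varepsilon$.

Draw $V\sim\pi$ and an independent uniform index $W\in\{1,\dots,n\}$, and put $X'=V_W$. Then $X'$ has law $\hat\mu_u$, and $\mathbb E[X'\mid W]$ has the empirical law of $\mathbb E_\pi V$. Hence

$$\rho(\mathbb E[X'\mid W])\le\rho(X')+\varepsilon.$$

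By subadditivity of entropy, the bound $\pi\le DP$, and (B),

$$nH(X'\mid W)=\sum_iH(V_i)\ge H(V)\ge nH(X')-(J+1)\log(n+1)-\log D.$$

Thus $I(X';W)\le n^{-1}\log D+o(1)$.

Couple $X$ to $X'$ so that $\mathbb E|X-X'|\le\eta$ and $X$ is independent of $W$ given $X'$. Then $I(X;W)\le I(X';W)$. Conditional expectation contracts $L^1$ distances, so

$$\rho(\mathbb E[X\mid W])\le\rho(X)+\varepsilon+2\omega(\eta).$$

Letting $n\to\infty$ and then taking the supremum over $X$ proves (EC.1).

*Step 2: a block code.* Fix $r>R(\varepsilon')$. Choose $\zeta>0$ and $J$ with $\varepsilon'+5\zeta+\eta\le\varepsilon$.

Let $X$ have a law $\mu$ on $\mathcal A$. Take $W$ feasible in (2) at accuracy $\varepsilon'$, with $I(X;W)<r$. Replace $W$ by a fine rounding of $\mathbb E[X\mid W]$. Then $W$ takes finitely many values $j$, with probabilities $p_j>0$ and conditional means $x_j=\mathbb E[X\mid W=j]$, and

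$$I(X;W)<r,\qquad\rho(\mathbb E[X\mid W])\le\rho(\mu)+\varepsilon'+\zeta.$$

For large $m$, choose positive integers $m_j$ with sum $m$ and $m_j/m\to p_j$. Take a minimizer $(q,b)$ in (3) for $\rho_m$, at a vector having $m_j$ entries equal to $x_j$ for each $j$. Let $\beta_j$ be the sum of $q$ over those entries. Then $\sum_j|\beta_j|\le1$. Writing $\iota$ for a point mass, we have

$$\rho\Big(\sum_j\tfrac{m_j}m\,\iota_{x'_j}\Big)\le b+\sum_j\beta_jx'_j\qquad\text{for all }x'_j\in[0,1],\tag{EC.3}$$

with equality when $x'_j=x_j$ for all $j$.

For a partition $S=(S_j)$ of $\{1,\dots,m\}$ with $|S_j|=m_j$, define

$$a_S(z)=\sum_j\frac{\beta_j}{m_j}\sum_{i\in S_j}z_i\ \in[-1,1].$$

Let $k=\lfloor mr/\log2\rfloor$, and let $\mathcal C$ be a list of $2^k$ independent uniform such partitions.

With probability tending to one, an i.i.d. sample $X^m$ from $\mu$ has frequencies within $m^{-1/3}$ of $\mu$. For such a sample, choose a table of joint counts with these frequencies and the sizes $m_j$ as marginals, whose proportions are within $o(1)$ of the law of $(X,W)$. One obtains it by slightly shrinking the ideal counts, rounding down, and filling in the remainder.

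By (B), a uniform partition realizes this table with probability at least $e^{-m(I(X;W)+o(1))}$. Since $I(X;W)<r$, some member of $\mathcal C$ realizes it with probability tending to one. For that member the cell averages are $x_j+o(1)$. Hence there are a fixed $m$ and a fixed list $\mathcal C$ with

$$b+\mathbb E_\mu\min_{S\in\mathcal C}a_S(X^m)<\rho(\mu)+\varepsilon'+3\zeta.\tag{EC.4}$$

For this fixed code, both sides are continuous in $\mu$, so (EC.4) holds on a neighborhood of $\mu$. By compactness, there is a finite family of codes such that every law on $\mathcal A$ satisfies (EC.4) for one of them. The family does not depend on $n$.

*Step 3: concatenation.* Fix one code and put $B=\lfloor n/m\rfloor$. A permutation $\sigma$ of the scenarios determines $B$ disjoint blocks $z_{\sigma,1},\dots,z_{\sigma,B}$ of length $m$. Define

$$g_\sigma(z)=b+\omega(m/n)+\frac1B\sum_{\ell=1}^B\min_{S\in\mathcal C}a_S(z_{\sigma,\ell}).$$

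We claim that $g_\sigma\ge\rho_n$. Dropping the unused coordinates changes $\rho$ by at most $\omega(m/n)$. Choose a partition in each block, merge the cells with the same index $j$, and replace each coordinate by the average of its merged cell. The result is an average of rearrangements, so the concave symmetric function $\rho_{Bm}$ does not decrease. The claim now follows from (EC.3).

Let $u\in\mathcal A^n$ be such that $\hat\mu_u$ satisfies (EC.4), and let $\sigma$ be uniform. The law of each block is within total variation $m^2/n$ of an i.i.d. sample from $\hat\mu_u$. For large $n$, uniformly in $u$,

$$\mathbb E\,g_\sigma(u)\le\rho_n(u)+\varepsilon'+4\zeta.$$

A transposition changes $g_\sigma(u)$ by at most $4/B$. By (C), the probability that $g_\sigma(u)>\rho_n(u)+\varepsilon'+5\zeta$ is at most $e^{-cn}$ for large $n$, where $c>0$ does not depend on $u$ or $n$.

Take a fixed number of independent permutations, larger than $c^{-1}\log(J+1)$. By a union bound over $\mathcal A^n$, they can be chosen so that every such $u$ has $g_\sigma(u)\le\rho_n(u)+\varepsilon'+5\zeta$ for one of them.

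Doing this for each code gives $O(1)$ functions $g_i$. They and $\rho_n$ are 1-Lipschitz, so

$$\rho_n\le\min_ig_i\le\rho_n+\varepsilon\qquad\text{on }[0,1]^n.$$

Each $g_i$ is a minimum of $2^{kB}\le e^{nr}$ affine functions. This proves (EC.2).

*Step 4: the formulation.* Use a binary string $y^0$ of length $O(1)$ to label the functions $g_i$, repeating functions if necessary so that every label is used. Use one further binary string $y$ of length $\lfloor nr/\log2\rfloor$, shared by all $i$. For each $i$, read its first $kB$ bits as words $y_1,\dots,y_B$ that label members of the corresponding list $\mathcal C$.

Let $d(\cdot,S)$ and $d(\cdot,i)$ denote Hamming distances to the labels of $S$ and $i$. They are affine in the binary variables. For all $i$, $\ell$ and $S\in\mathcal C$, impose

$$t_{i\ell}\ge a_S(z_{\sigma,\ell})-2d(y_\ell,S),\qquad s\ge b+\omega(m/n)+\frac1B\sum_\ell t_{i\ell}-\Lambda d(y^0,i).$$

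Here the code and the permutation are those of $g_i$, and $\Lambda$ is a large constant. For fixed binary variables, the least feasible $s$ is the value of the selected affine piece of the selected $g_i$. The overall minimum is therefore $\min_ig_i(z)$. There are $O(n)$ variables and constraints.

Finally, at a continuity point $\varepsilon$, every $r>R(\varepsilon)$ exceeds $R(\varepsilon')$ for some $\varepsilon'<\varepsilon$. □

**Proof of Proposition 1.** Write $X=F_X^{-1}(U)$, with $U$ uniform on $[0,1]$.

*Part 1.* Let $A$ and $B$ be Bernoulli($\gamma$) variables with $\mathbb P(A=1,B=0)=\varepsilon$. Their mutual information is the right-hand side of (7). It is convex in $\varepsilon$ and vanishes at $\gamma(1-\gamma)$, so it is non-increasing up to that point.

For the upper bound, take $A=\mathbf 1\{U>1-\gamma\}$ and generate $W=B$ from $A$ by independent randomization. Then $I(X;B)\le I(A;B)$, and

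$$\rho(\mathbb E[X\mid B])\le\mathbb E[X(1-B)]\le\mathbb E[X(1-A)]+\varepsilon=\rho(X)+\varepsilon.$$

For the lower bound, let $X$ be Bernoulli($\gamma$), so that $\rho(X)=0$. Given a feasible $W$, let $B$ indicate the upper $\gamma$-tail of $Y=\mathbb E[X\mid W]$, with ties broken independently. Then $\mathbb P(X=1,B=0)=\rho(Y)\le\varepsilon$ and $I(X;W)\ge I(X;B)$. This proves (7).

*Part 2.* Given two choices of $W$, select one at random and reveal which was selected. This averages the mutual informations and mixes the laws of $\mathbb E[X\mid W]$. The variance and the maxiance $\int F(1-F)$ are concave under mixtures. So the infimum in (2) is convex in $\varepsilon$. Hence $R$ is finite and convex, and therefore continuous.

For the lower bound, let $X$ be uniform, and let $Y=\mathbb E[X\mid W]$ have quantile function $q$. We have $\overline{\mathrm m}_2(Y)=\int_0^1(2u-1)q(u)\,\mathrm du$ and $\mathbb EY=\mathbb EX$. Therefore

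$$\overline{\mathrm m}_2(X)-\overline{\mathrm m}_2(Y)=2\int_0^1u\,(u-q(u))\,\mathrm du\ge\int_0^1(u^2-q(u)^2)\,\mathrm du=\mathbb E(X-Y)^2.$$

The last quantity also equals $\mathrm{Var}(X)-\mathrm{Var}(Y)$. In both cases, (B) gives the lower bound.

For the upper bound, let $Z$ be an independent $\mathcal N(0,\varepsilon)$ variable conditioned on $|Z|\le\varepsilon^{1/3}$. Then $\mathbb EZ^2\le\varepsilon$, and its differential entropy is $\frac12\log(2\pi e\varepsilon)-o(1)$. Both $X+Z$ and $U+Z$ lie in an interval of length $1+o(1)$. With either as $W$,

$$I(X;W)\le\tfrac12\log\tfrac1{2\pi e\varepsilon}+o(1),$$

uniformly in $X$.

For the variance, $W=X+Z$ is feasible, because $\mathbb E(X-\mathbb E[X\mid W])^2\le\mathbb EZ^2$.

For the maxiance, take $W=U+Z$ and reflect it into $[0,1]$:

$$U'=W-2(W-1)_++2(-W)_+.$$

Since $Z$ is symmetric, $U'$ is uniform. The rearrangement inequality gives $\overline{\mathrm m}_2(\mathbb E[X\mid W])\ge\mathbb E[X(2U'-1)]$. Using $\mathbb E[XZ]=0$ and $0\le X\le1$, we obtain

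$$\overline{\mathrm m}_2(X)-\overline{\mathrm m}_2(\mathbb E[X\mid W])\le2\mathbb E[X(U-U')]\le4\mathbb E(W-1)_+=\mathbb EZ^2\le\varepsilon.\qquad\square$$

**Proof of Theorem 4.** Fix $\tau>0$. In the interiors of the intervals where $h''>0$, choose finitely many disjoint compact intervals of total length at least $\kappa-\tau$. On them, $0<c\le h''\le C$.

Let $B_j$ be the set of ranks $i$ for which $[(i-1)/n,i/n]$ lies in the $j$-th compact interval. Put $n'=\sum_j|B_j|$, so that $(\kappa-\tau)n-O(1)\le n'\le\kappa n$. Implied constants may depend on $h$ and $\tau$.

*Lower bound.* We may assume $\kappa>\tau$. Let $u_i=1-i/n$, and let $P$ be uniform on the vectors obtained by permuting $u$ within each $B_j$. Choose $\pi\le DP$ with $\Delta_{\rho_{h,n}}(\pi)\le\varepsilon$. Put

$$z=\mathbb E_\pi V,\qquad A_i=\sum_{k\le i}(u_k-z_{[k]}).$$

Since $z$ is an average of rearrangements of $u$, we have $A_i\ge0$. Each block keeps its sum and stays within its original range of values. Hence $A_i=0$ unless $i$ and $i+1$ lie in the same block, in which case $w_{i+1}-w_i\ge c/n^2$.

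Summation by parts gives

$$\varepsilon\ge\sum_iw_i(z_{[i]}-u_i)=\sum_{i<n}(w_{i+1}-w_i)A_i\ge\frac c{n^2}\sum_iA_i.$$

A second summation by parts gives

$$\sum_i\mathrm{Var}_\pi(V_i)=\sum_i(u_i^2-z_{[i]}^2)\le2\sum_iu_i(u_i-z_{[i]})=\frac2n\sum_iA_i\le\frac{2n\varepsilon}c.$$

Each $nV_i$ is an integer, and only $n'$ of them are random. By (B) and concavity of the logarithm,

$$H(\pi)\le\frac{n'}2\log\Big(2\pi e\Big(\frac{2n^3\varepsilon}{cn'}+\frac1{12}\Big)\Big)\le n'\log\frac nL+O(n).$$

On the other hand,

$$H(\pi)\ge\sum_j\log|B_j|!-\log D\ge n'\log n-O(n)-\log D.$$

Therefore $\log D\ge(\kappa-\tau)n\log L-O(n)$.

*Upper bound.* Call a group of consecutive ranks $\{i+1,\dots,j\}$ *admissible* if the sequence $h(i/n),\dots,h(j/n)$ is within $\varepsilon$ of its least concave majorant. We split the ranks into admissible groups as follows.

- The ranks whose intervals lie in one concave piece of $h$ form one group.
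- The blocks $B_j$ are cut into $O(L)$ groups of at most $\max\{1,n\sqrt{\varepsilon/C}\}$ ranks each. These are admissible because $h''\le C$ there.
- The remaining ranks number at most $\tau n+O(1)$. They are cut greedily into singletons and groups over which $h$ increases by at most $\varepsilon$. This gives at most $\min\{n,2/\varepsilon+O(1)\}=O(L^2)$ groups.

Replace $h$ on each group by its least concave majorant, and call the result $\tilde h$. It is non-decreasing, and $\rho_{h,n}\le\rho_{\tilde h,n}\le\rho_{h,n}+\varepsilon$.

Assign the scenarios to the groups, respecting the group sizes. Let $f$ apply the $\tilde h$-weights of each group to the sorted losses assigned to it. These weights are non-increasing within each group, so $f$ is convex.

The function $f$ equals $\rho_{\tilde h,n}$ on the polytope $E\subset[0,1]^n$ where the groups are correctly ordered. Both functions are 1-Lipschitz. Hence the convex function $f+2\,\mathrm{dist}_\infty(\cdot,E)$ majorizes $\rho_{\tilde h,n}$ and equals it on $E$.

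The polytopes $E$ cover the cube, so $N$ is at most the number of assignments:

$$N\le e^{O(n)}\,L^{\kappa n}\,(L^2)^{\tau n+O(1)}.$$

Thus $\log N\le(\kappa+2\tau)n\log L+O(n)$. Apply (5) and (6), let $L\to\infty$, and then let $\tau\to0$. □

**Proof of Proposition 2.** Let $P$ be the law of the indicator vector $V$ of a uniform $k$-subset $S$ of the scenarios. By symmetry, $\rho(V)$ is constant.

Put $\theta=k/(1600nt^2)$ and $p=\theta k/n$. A Bernoulli($p$) sample has exactly $k$ ones with probability at least

$$(n/k)^kp^k(1-k/n)^{n-k}\ge(\theta/e)^k>\alpha.$$

The hypothesis therefore forces $\rho(V)\le p+t\sqrt p\le k/(20n)$.

Now let $\pi\le(8t)^{-k}P$, and put $z=\mathbb E_\pi V$ and $\beta=16t^2$. Since $\sum_iz_i=k$, the set $B=\{i:z_i>k/(\beta n)\}$ has at most $\beta n$ elements. By (D), $\mathbb E_P\beta^{-|S\cap B|}\le2^k$. Jensen's inequality then gives

$$\beta^{-\sum_{i\in B}z_i}\le\mathbb E_\pi\beta^{-|S\cap B|}\le(8t)^{-k}2^k=\beta^{-k/2}.$$

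Hence $\sum_{i\in B}z_i\le k/2$.

Let $z'$ be $z$ with the coordinates in $B$ set to zero. Let $X$ equal zero with probability $1/2$, and otherwise a uniformly chosen coordinate of $z'$. Its mean and variance satisfy

$$m\ge\frac k{4n},\qquad\sigma^2\le\frac{mk}{\beta n}\le\frac{4m^2}\beta,$$

so $t\sigma\le m/2$.

By (E), with probability at least $1/2$ the sorted sample of $X$ is coordinatewise below the sorted vector $z'$. Since $\alpha<1/2$, some such sample has $\rho\ge m/2$. Symmetry and monotonicity give $\rho(z)\ge k/(8n)$.

Thus $\Delta_\rho(\pi)>k/(20n)$ for every $\pi\le(8t)^{-k}P$, which proves the claim. □

## References

G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12, 2012.

D. Bartl and S. Mendelson. On Monte-Carlo methods in convex stochastic optimization. *Annals of Applied Probability*, 32, 2022.

A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 27, 2017.

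B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84, 2022.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

K. L. Clarkson. Algorithms for polytope covering and approximation. In *Workshop on Algorithms and Data Structures*, 1993.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A*, 183, 1945.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

A. J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 319, 1979.

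N. Jiang and W. Xie. On tractability, complexity, and mixed-integer convex programming representability of distributionally favorable optimization. arXiv:2401.17899, 2024.

G. Jin, R. J. A. Laeven, and D. den Hertog. Robust optimization of rank-dependent models with uncertain probabilities. arXiv:2502.11780, 2025.

G. Jin, R. J. A. Laeven, and H. Lam. A new distributionally robust optimization model based on maxiance regularization. Manuscript.

G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25, 1997.

M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47, 2022.

B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences*, 288, 1979.

R. I. Oliveira, P. Orenstein, and Z. F. Rico. Finite-sample properties of the trimmed mean. Preprint, 2025.

D. Prelec. The probability weighting function. *Econometrica*, 66, 1998.

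C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

B. P. G. van Parys and B. Zwart. Robust mean estimation for optimization: The impact of heavy tails. arXiv:2503.21421, 2025.

J. P. Vielma and G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128, 2011.
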